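# The Price of Frequency Gaps in Parameter Choice by Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauer's oracle inequalities for fast balancing require that the approximation error of Tikhonov regularization shrinks by a factor $w<1$ in each step of a fixed geometric grid. We determine how the small-noise oracle constants grow as $w\to1$.

For deterministic noise, fast balancing with fixed threshold and look-ahead has a constant of exact order $(1-w)^{-3/8}$ in the worst case over operators. The known bound is of order $(1-w)^{-1}$.

For Gaussian white noise and any Hilbert–Schmidt operator, we give a rule that does not use $w$ and whose mean square oracle constant is at most $(3+o(1))\ln\frac1{1-w}$. If the singular values satisfy $\sigma_{j+1}/\sigma_j\to0$, no estimator can lower the factor $3$. If this ratio has a limit in $(0,1)$, the optimal order is $\ln^{2/3}\frac1{1-w}$, and the same rule attains it.

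## 1. Introduction

Let $A:\mathcal X\to\mathcal Y$ be an injective compact linear operator between infinite dimensional separable real Hilbert spaces. We want to recover $x$ from
$$y^\delta=Ax+\xi ,$$
where $\xi$ is noise of known level $\delta$. We write $Au_j=\sigma_jv_j$ for the singular value decomposition, with $\sigma_1\ge\sigma_2\ge\dots>0$, and put $\lambda_j=\sigma_j^2$.

Fix $q_0>0$ and $0<q<1$. Tikhonov regularization on the grid $\alpha_n=q_0q^n$, $n\ge0$, is given by
$$R_n=(A^*A+\alpha_n)^{-1}A^*,\qquad x_n^\delta=R_ny^\delta,\qquad x_n=R_nAx .$$

Lepskij's balancing principle [12, 14] chooses $n$ by comparing all solutions up to a maximal index. Fast balancing [2], which has a deterministic forerunner in [15], stops as soon as a few consecutive solutions agree within the noise. Bauer's analysis in [2] uses one property of the solution,
$$\|x-x_{n+1}\|\le w\,\|x-x_n\|\qquad\text{for all }n\ge0, \tag{1}$$
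with some $w<1$. He obtains a deterministic oracle constant of order $(1-w)^{-1}$. Under an additional decorrelation assumption he also obtains a stochastic oracle inequality without a factor $\ln(1/\delta)$. He recommends the method provided that the solution has no large frequency gaps. Such gaps push $w$ towards $1$, and we ask how much they cost.

Conditions like (1) come from the study of the quasi-optimality criterion [4, 11]. Related conditions are used for a statistical Raus–Gfrerer rule in [10] and for credible sets in [17]. For random solutions and polynomially decaying singular values, fast balancing with spectral cut-off is analysed in [3].

Without such a condition, adaptation in severely ill-posed problems costs a logarithm of the noise level [18]. Accordingly, the general oracle inequalities of Golubev [8], Spokoiny and Willrich [16], and Li and Werner [13] contain a term which for these problems is unbounded relative to the oracle error as $\delta\to0$. The work closest to our question is that of Armstrong [1], who found how the width of adaptive confidence bands must depend on a self-similarity constant. We know of no corresponding result for parameter choice.

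Put
$$\varepsilon=1-w,\qquad L=\ln(1/\varepsilon).$$
The table lists our results for the ratio of the error to the oracle error, where first $\delta\to0$ and then $w\to1$. Stochastic errors are root mean square errors, and there $A$ is Hilbert–Schmidt. Fast balancing has fixed threshold and look-ahead.

| Noise | Method | Operator | Constant |
|---|---|---|---|
| deterministic | fast balancing | worst case | $\asymp\varepsilon^{-3/8}$ |
| deterministic | fast balancing | $\inf_j\sigma_{j+1}/\sigma_j>0$ | $\asymp\varepsilon^{-1/4}$ |
| white | fast balancing | $\sigma_{j+1}/\sigma_j\to\theta\in(0,1)$ | $\gtrsim\varepsilon^{-1/4}$ |
| white | best possible | $\sigma_{j+1}/\sigma_j\to0$ (a worst case) | $\sim\sqrt{3L}$ |
| white | best possible | $\sigma_{j+1}/\sigma_j\to\theta\in(0,1)$ | $\asymp L^{1/3}$ |
| white | best possible | $\sigma_{j+1}/\sigma_j\to1$ | $O(1)$ |

One parameter choice rule attains the last three lines simultaneously.

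Section 2 contains the basic inequality, which has the exponent $3/4$. Section 3 constructs the solutions used in all lower bounds, and Section 4 defines the rules. Sections 5 and 6 treat the two noise models.

## 2. Prerequisites

Constants $C,c>0$ depend only on $q$, and on the tuning parameters $k,\tau$ where fast balancing is concerned. Constants $C_A,c_A>0$ and the meaning of "$w$ close to $1$" may also depend on $A$ and $q_0$. None of them depends on $w$, $x$ or $\delta$.

**Assumption 2.1.** The solution belongs to the set $\mathcal X_w$ of all $x\ne0$ satisfying (1).

We write
$$B(n)=\|x-x_n\|,\quad D(n)=\|x_n-x_{n+1}\|,\quad Z(n)=\|R_n\xi\|,\quad s(n)=\delta\|R_n\|,$$
and $B_x$ when the solution has to be named. The vectors $x-x_n$ and $x_{n+1}-x_n$ arise from $x$ through the spectral multipliers
$$\beta_n(\lambda)=\frac{\alpha_n}{\alpha_n+\lambda},\qquad \Delta_n(\lambda)=\beta_n(\lambda)-\beta_{n+1}(\lambda)=\frac{(1-q)\lambda}{\alpha_{n+1}+\lambda}\,\beta_n(\lambda). \tag{2}$$

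**Definition 2.2 (Deterministic Noise).** Here $\|\xi\|\le\delta$ and $\rho(n)=s(n)$. The error of a method $\hat x$ is $\mathcal E_\delta(x)=\sup_{\|\xi\|\le\delta}\|\hat x-x\|$.

**Definition 2.3 (Stochastic Noise).** Here $\xi$ is Gaussian white noise, so the $\langle\xi,v_j\rangle$ are independent $\mathcal N(0,\delta^2)$ variables. We assume that $A$ is Hilbert–Schmidt and put
$$\rho(n)^2=\mathbb E Z(n)^2=\delta^2\sum_j\frac{\lambda_j}{(\lambda_j+\alpha_n)^2}.$$
The error of a method $\hat x$ is $\mathcal E_\delta(x)=(\mathbb E\|\hat x-x\|^2)^{1/2}$.

In both models $s(n)\le\rho(n)$, $s(n)\le\delta/(2\sqrt{\alpha_n})$, and $\rho(n)\to\infty$. Comparing multipliers gives, for $m\le n$ and $f\in\{Z,s,\rho\}$,
$$B(n)\le B(m)\le q^{m-n}B(n),\qquad f(m)\le f(n)\le q^{m-n}f(m),$$
$$\|x_m-x_n\|\le B(m),\qquad \|(R_m-R_n)\xi\|\le Z(n).$$
We use these facts without further comment.

**Definition 2.4 (Oracle Constant).** The oracle error is
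$$r=r_\delta(x)=\min_n\big(B(n)^2+\rho(n)^2\big)^{1/2},$$
and $n_o$ is a minimizing index. The oracle constant of a method is
$$K(w)=\sup_{x\in\mathcal X_w}\ \limsup_{\delta\to0}\ \mathcal E_\delta(x)/r_\delta(x).$$

**Remark 2.5.** For stochastic noise, $r^2=\min_n\mathbb E\|x_n^\delta-x\|^2$. For deterministic noise, the benchmark of [2] lies between $r$ and $2r/q$. The function $r_\delta$ is positive and Lipschitz continuous in $x$. For fixed $x\neq0$ we have $r\to0$ and $n_o\to\infty$ as $\delta\to0$.

The triangle inequality turns (1) into $B(n)\le D(n)/\varepsilon$, which is the estimate behind [2]. A better one results from applying (1) at an *earlier* index.

**Definition 2.6.** A number $\Gamma\ge1$ is *admissible* for $x$ and $\delta$ if
$$B(n)\le\Gamma D(n)+D(n)^2/r\qquad\text{for all }n\ge0. \tag{3}$$

**Lemma 2.7.** *Let $x\in\mathcal X_w$. Then $1/\varepsilon$ is admissible for every $\delta$. Let $n_w$ be the least integer with $q^{-n_w}\ge\varepsilon^{-1/4}$. If $r\le\varepsilon^2B(n_w)$, and hence for all small $\delta$, the number*
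$$\Gamma_w=\Big(8+\frac{2}{q\sqrt{1-q}}\Big)\varepsilon^{-3/4}$$
*is admissible as well.*

*Proof.* The first claim follows from $D(n)\ge B(n)-B(n+1)\ge\varepsilon B(n)$. For $n<n_w$ this also gives
$$D(n)^2\ge\varepsilon^2B(n_w)B(n)\ge rB(n),$$
so (3) holds for these $n$.

Let $n\ge n_w$, and put $m=n-n_w$ and $M=\alpha_m/\alpha_n=q^{-n_w}$. By (1) at the index $m$,
$$\varepsilon B(m)^2\le B(m)^2-B(m+1)^2\le2\sum_j\beta_m(\lambda_j)\Delta_m(\lambda_j)\langle x,u_j\rangle^2 .$$
By (2),
$$\frac{\Delta_m(\lambda)}{\Delta_n(\lambda)}=M\,\frac{(\alpha_n+\lambda)(\alpha_{n+1}+\lambda)}{(\alpha_m+\lambda)(\alpha_{m+1}+\lambda)} .$$
For $\lambda\le\alpha_{n+1}$ this ratio is at most $4/M$. For $\lambda>\alpha_{n+1}$ it is at most $M$, and in addition $\beta_m\le M\beta_n\le2M\Delta_n/(1-q)$. We split the sum accordingly and apply the Cauchy–Schwarz inequality to the first part:
$$\varepsilon B(m)^2\le\frac8M\,B(m)D(n)+\frac{4M^2}{1-q}\,D(n)^2 .$$
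Since $\varepsilon^{-1/4}\le M\le\varepsilon^{-1/4}/q$, it follows that
$$B(n)\le B(m)\le\Big(\frac8{M\varepsilon}+\frac{2M}{\sqrt{(1-q)\varepsilon}}\Big)D(n)\le\Gamma_wD(n).\qquad\Box$$

We need two elementary facts about the spectrum. If $\inf_j\sigma_{j+1}/\sigma_j>0$, each $\alpha_n$ is within a bounded factor of some $\lambda_j$, and therefore
$$s(n)\ge c_A\,\delta/\sqrt{\alpha_n}. \tag{4}$$
If $\limsup_j\sigma_{j+1}/\sigma_j<1$, the sum $\sum_j\min\{\lambda_j/\alpha,\alpha/\lambda_j\}$ is bounded in $\alpha$, and therefore
$$\rho(n)\le C_A\,\delta/\sqrt{\alpha_n} \tag{5}$$
for stochastic noise. For deterministic noise, (5) holds for every operator.

Both upper bounds will be expressed through
$$\Pi(T)=\min_{l\le n_o}\{B(l)+Ts(l)\},\qquad T\ge0 .$$

**Lemma 2.8.** *Fix $x\ne0$ and $T\ge0$.*

*(a) We always have $\Pi(T)\le(1+T)r$.*

*(b) If $\inf_j\sigma_{j+1}/\sigma_j>0$ and $T\ge1$, then $\Pi(T)\le C_AT^{2/3}r$ for all small $\delta$.*

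*(c) If the noise is stochastic and $\sigma_{j+1}/\sigma_j\to1$, then $\limsup_{\delta\to0}\Pi(T)/r\le1$.*

*Proof.* For (a), take $l=n_o$.

For (b), choose $i$ with $T^{2/3}\le q^{-i}<T^{2/3}/q$. The index $l=n_o-i$ is nonnegative for small $\delta$. Then $B(l)\le q^{-i}r$, and (4) gives $s(l)\le q^{i/2}\delta/(2\sqrt{\alpha_{n_o}})\le C_AT^{-1/3}r$.

For (c), note that $s(n)^2$ is the largest term of the series for $\rho(n)^2$, and that its index $j(n)$ tends to infinity. For fixed $i$, the term with index $j(n)+i$ is at least $\lambda_{j(n)+i}/\lambda_{j(n)}$ times as large, and this factor tends to $1$. Hence $s(n)/\rho(n)\to0$. Now take $l=n_o$. $\Box$

## 3. Solutions with Frequency Gaps

Let $\mathcal F_w$ be the set of finite linear combinations of the $u_j$ that satisfy (1) with strict inequality for every $n$. In all lower bounds we take $w$ so close to $1$ that
$$\varepsilon\le\frac{1-q}4\qquad\text{and}\qquad\varepsilon<\frac{(1-q)\lambda_1}{\alpha_1+\lambda_1}.$$
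By (2), the second condition gives $u_1\in\mathcal F_w$.

The next lemma places a large coefficient behind a gap without violating (1).

**Lemma 3.1.** *Let $z\in\mathcal F_w$, $c_z=\|(A^*A)^{-1}z\|$ and $\kappa=(1-q)^{3/2}/8$. Put*
$$a_j=\kappa c_z\lambda_j\varepsilon^{-3/2},\qquad z^{(j)}=z+a_ju_j .$$
*Then $z^{(j)}\to z$, and $z^{(j)}\in\mathcal F_w$ for all large $j$.*

*Proof.* Clearly $a_j\to0$. Let $G(n)=w^2B_z(n)^2-B_z(n+1)^2>0$. Since $B_z(n)/\alpha_n\to c_z$ and $w^2-q^2>(1-q)/8$, there is $n_1$ with
$$G(n)\ge(1-q)c_z^2\alpha_n^2/8\qquad\text{for }n\ge n_1 .$$
Take $j$ so large that $u_j\perp z$ and $2\varepsilon a_j^2<G(n)$ for all $n<n_1$. We have to show that
$$G(n)+a_j^2\big[w^2\beta_n(\lambda_j)^2-\beta_{n+1}(\lambda_j)^2\big]>0\qquad\text{for all }n.$$
The bracket is at least $-2\varepsilon$, which settles $n<n_1$.

If $\alpha_n\le(1-q)\lambda_j/(2\varepsilon)$, then $\alpha_{n+1}+\lambda_j\le(1-q)\lambda_j/\varepsilon$. By (2) we get $\Delta_n(\lambda_j)\ge\varepsilon\beta_n(\lambda_j)$, so the bracket is nonnegative.

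In the remaining case $n\ge n_1$ and $\lambda_j/\varepsilon<2\alpha_n/(1-q)$. Then
$$2\varepsilon a_j^2=2\kappa^2c_z^2(\lambda_j/\varepsilon)^2<(1-q)c_z^2\alpha_n^2/8\le G(n).\qquad\Box$$

For fixed $\eta>0$ and large $j$, let $n(\eta)$ be the index with
$$q\eta\lambda_j<\alpha_{n(\eta)}\le\eta\lambda_j .$$
From $B_z(n)\le c_z\alpha_n$ and $\varepsilon^{3/2}\le\kappa$ we obtain
$$B_z(n(\eta))\le\kappa^{-1}\varepsilon^{3/2}\eta\,a_j,\qquad B_{z^{(j)}}(n(\eta))\le2\eta\,a_j . \tag{6}$$

The pairs $z,z^{(j)}$ will be used at noise levels depending on $j$. The following lemma turns them into one fixed solution.

**Lemma 3.2.** *For each $\delta>0$ let $F_\delta:\mathcal X\setminus\{0\}\to[0,\infty]$ be lower semicontinuous, and let $K_0\in\mathbb R$. Suppose that for every $z\in\mathcal F_w$ there are $\delta_j\to0$ with*
$$\limsup_{j\to\infty}\max\{F_{\delta_j}(z),F_{\delta_j}(z^{(j)})\}\ge K_0 .$$
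*Then some $x\in\mathcal X_w$ satisfies $\limsup_{\delta\to0}F_\delta(x)\ge K_0$.*

*Proof.* The set $S=\overline{\mathcal F_w}\setminus\{0\}$ is contained in $\mathcal X_w$. It is a nonempty open subset of a complete metric space. The sets
$$\{x\in S:\ F_\delta(x)>K_0-1/i\text{ for some }\delta<1/i\},\qquad i\ge1,$$
are open in $S$. They are dense by the hypothesis and Lemma 3.1. By Baire's theorem they have a common point. $\Box$

**Remark 3.3.** The elements $z$ and $z^{(j)}$ lie in the range of $A^*A$, so they also satisfy Assumption 2.1 of [2]. Our lower bounds therefore apply as well to any inequality under that assumption whose constant depends on $x$ only through $w$ and does not depend on $\delta$.

## 4. Fast and Relative Balancing

**Definition 4.1 (Fast Balancing [2]).** Let $k\ge1$ and $\tau\ge1$. The index $n_*$ is the least $n$ such that
$$\|x_n^\delta-x_m^\delta\|<4\tau\rho(m)\qquad\text{for }n<m\le n+k. \tag{7}$$
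If there is no such $n$, put $n_*=0$. The oracle constant of $x_{n_*}^\delta$ is denoted by $K_{\rm fb}(w)$.

For stochastic noise we introduce a second rule. With $\ln_+=\max\{\ln,0\}$, put
$$\psi(m)=\|x_m^\delta-x_{m+1}^\delta\|+\rho(m+1),\qquad h_u(n)=5\rho(n)+2s(n)\sqrt{\ln_+(\rho(n)/u)} .$$

**Definition 4.2 (Relative Balancing).** Let $1\le\Lambda\le\infty$. The index $\hat n$ is the least minimizer of
$$J(m)=\psi(m)+\sup_{\substack{n>m\\ \rho(n)\le\Lambda\psi(m)}}\Big(\|x_m^\delta-x_n^\delta\|-\rho(n)-h_{\psi(m)}(n)\Big)_+ .$$
We write $K_{\rm rb}(w)$ for the oracle constant of $x_{\hat n}^\delta$ when $\Lambda=\Lambda(\delta)$ is any fixed function that tends to infinity as $\delta\to0$.

**Remark 4.3.** A minimizer exists because $J(m)\ge\rho(m+1)\to\infty$. All $m$ with $J(m)\le v$ can be found from the solutions with $\rho(n)\le\Lambda v$. For finite $\Lambda$ one can thus compute solutions in increasing order until such an $m$ appears, and no maximal index is needed.

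**Remark 4.4.** The form of $J$ is that of Goldenshluger and Lepski [7]. Thresholds containing the logarithm of a variance ratio appear in [8, 13, 16], with the variance of the smoothest candidate as reference. Here the reference is the observed quantity $\psi(m)$, a penalized quasi-optimality functional. This is what lets the rule benefit from (1) without knowing $w$.

## 5. Deterministic Case

**Theorem 5.1.** *Let the noise be deterministic and let $\Gamma$ be admissible. Then*
$$\|x_{n_*}^\delta-x\|\le C\big(r+\Pi(\sqrt\Gamma)\big).$$
*In particular, for $x\in\mathcal X_w$ the error is at most $C\varepsilon^{-1/2}r$ for every $\delta$, and at most $C\varepsilon^{-3/8}r$ if $r\le\varepsilon^2B(n_w)$.*

*Proof.* Let $\bar n$ be the first index with $B(\bar n)\le\rho(\bar n)$. For $m>\bar n$ we have $\|x_{\bar n}^\delta-x_m^\delta\|\le2\rho(m)$, so $n_*$ satisfies (7) and $n_*\le\bar n$. If $\bar n\le n_o$, then $\rho(\bar n)\le r$. Otherwise $q\rho(\bar n)\le\rho(\bar n-1)<B(\bar n-1)\le r$. Hence $Z(n_*)\le r/q$, and it remains to bound $B(n_*)$.

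Write $n=n_*$ and let $l\le n_o$ attain $\Pi(\sqrt\Gamma)$. If $n\ge l$, then $B(n)\le B(l)$ and we are done. Let $n<l$. By (7),
$$D(n)\le(4\tau+1)\rho(n+1)\le C\rho(n).$$
As $\rho(n)\le r$, inequality (3) yields
$$B(n)\le C\Gamma\rho(n). \tag{8}$$

For a second bound we split the spectrum at $\alpha_l$. If $\lambda_j<\alpha_l$, then $\beta_n(\lambda_j)\le2\beta_l(\lambda_j)$. If $\lambda_j\ge\alpha_l$, then $\rho(l)\ge\delta/(2\sigma_j)$. Together with $\rho(n)\le\delta/(2\sqrt{\alpha_n})$ this gives $\alpha_n/\lambda_j\le\rho(l)^2/\rho(n)^2$, and by (2)
$$\beta_n(\lambda_j)\le\frac{2\rho(l)^2}{(1-q)\rho(n)^2}\,\Delta_n(\lambda_j).$$
Using $D(n)\le C\rho(n)$ again, we find
$$B(n)\le2B(l)+C\rho(l)^2/\rho(n). \tag{9}$$

Apply (8) if $\rho(n)\le\rho(l)/\sqrt\Gamma$, and (9) otherwise. In both cases $B(n)\le2B(l)+C\sqrt\Gamma\rho(l)$. Since $\rho=s$, this proves the main inequality. The other claims follow from Lemmas 2.7 and 2.8(a). $\Box$

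**Theorem 5.2.** *Let the noise be deterministic, let $k,\tau$ be fixed and let $w$ be close to $1$.*

*(a) For every operator, $K_{\rm fb}(w)\le C\varepsilon^{-3/8}$. There is an operator, independent of $w$, with $K_{\rm fb}(w)\ge c\,\varepsilon^{-3/8}$.*

*(b) For every operator with $\inf_j\sigma_{j+1}/\sigma_j>0$,*
$$c_A\,\varepsilon^{-1/4}\le K_{\rm fb}(w)\le C_A\,\varepsilon^{-1/4}.$$

*Proof.* The upper bounds follow from Theorem 5.1 with $\Gamma=\Gamma_w$ and Lemma 2.8.

For the lower bounds take $\xi=0$ and $F_\delta(x)=B_x(n_*)/r_\delta(x)$. This is the supremum of $B_x(n)/r_\delta(x)$ over all $n$ satisfying the open condition (7), so it is lower semicontinuous.

Fix $z\in\mathcal F_w$, and let $x=z^{(j)}$ and $m=n(\varepsilon^{-3/4})$. For $w$ close to $1$ we have $\alpha_m\ge\lambda_j$, hence $B(m)\ge a_j/2$. Suppose that
$$s(m)\ge c_0\,\delta/\sqrt{\alpha_m} \tag{10}$$
with $c_0>0$ independent of $w$, $z$ and $j$. Choose the noise level
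$$\delta_j=\gamma\,a_j\sigma_j\varepsilon^{3/8},\qquad\gamma=(\kappa^{-1}+q^{-k-1})/c_0 .$$
For $m<n\le m+k$, inequalities (6) and (10) give
$$\|x_m-x_n\|\le B_z(m)+a_j\lambda_j/\alpha_n\le c_0\gamma\,a_j\varepsilon^{3/4}\le s(m)\le\rho(n). \tag{11}$$
Thus $n_*\le m$ and $B(n_*)\ge a_j/2$. It remains to verify (10) and to bound $r$.

In case (b), (10) follows from (4). Evaluating (5) and (6) at $n(\varepsilon^{1/4})$ gives
$$r_{\delta_j}(z^{(j)})\le2a_j\varepsilon^{1/4}+C_Aa_j\varepsilon^{3/8-1/8}\le C_Aa_j\varepsilon^{1/4}. \tag{12}$$

In case (a), let the eigenvalues of $A^*A$ be the numbers $4^{-i}$ with $p^2\le i\le p^2+p$, $p=1,2,\dots$. We use the indices $j$ with $\lambda_j=4^{-p^2-p}$. For large $p$, the number $\alpha_m$ is within a factor $2$ of an eigenvalue, so (10) holds with $c_0=1/3$. At $l=n(\varepsilon)$ we have
$$\|R_l\|\le\max\{1/\sigma_j,\ \sigma_{j+1}/\alpha_l\}=1/\sigma_j$$
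for large $p$, because $\sigma_{j+1}=2^{-p-1}\sigma_j$. Hence $r_{\delta_j}(z^{(j)})\le2a_j\varepsilon+\gamma a_j\varepsilon^{3/8}$.

Lemma 3.2 completes the proof in both cases. $\Box$

**Remark 5.3.** These losses are specific to fast balancing. For deterministic noise, the full balancing principle needs no condition like (1); see [14].

## 6. Stochastic Case

For white noise a dependence on $w$ can be unavoidable for every method. We begin with the upper bound.

We use the Gaussian isoperimetric inequality [5] in the following form. Let $f$ be a measurable function of a sequence of independent standard normal variables that is $1$-Lipschitz under shifts in $\ell^2$. If $\mathbb P(f\le0)\ge1/2$, then $\mathbb P(f>t)\le e^{-t^2/2}$ for all $t\ge0$.

For $v>0$ put
$$f_v=\max_{n:\ \rho(n)\le v}\frac{(Z(n)-\sqrt2\,v)_+}{s(n)},$$
with $f_v=0$ if there is no such $n$. This is a $1$-Lipschitz function of $\xi/\delta$. Since $Z$ is increasing, Markov's inequality at the largest such $n$ shows $\mathbb P(f_v=0)\ge1/2$. Therefore
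$$Z(n)\le\sqrt2\,v+f_v\,s(n)\quad\text{whenever }\rho(n)\le v,\qquad\mathbb P(f_v>t)\le e^{-t^2/2}. \tag{13}$$

Let $\varphi(t)=t^2\ln(e+t)$. This function is increasing, and $t^2\le\varphi(t)$ and $\varphi(2t)\le8\varphi(t)$.

**Lemma 6.1.** *For $u>0$ let $W(u)=\sup_n\,(Z(n)-h_u(n))_+$. Then $\mathbb E\,\varphi(W(u)/u)\le C$.*

*Proof.* The indices with $\rho(n)\le u$ contribute at most $(\sqrt2+f_u)u$ to the supremum, and $\mathbb E\,\varphi(\sqrt2+f_u)\le C$.

Let $e^iu<\rho(n)\le e^{i+1}u$ with $i\ge0$. Since $\sqrt2\,e\le4$ and $s(n)\le\rho(n)$, (13) gives
$$Z(n)-h_u(n)\le e^{i+1}u\,V_i,\qquad V_i=\big(f_{e^{i+1}u}-2\sqrt i-1\big)_+ .$$
Moreover, $\mathbb P(V_i>t)\le e^{-2i-2\sqrt i}e^{-t^2/2}$ and $\varphi(e^{i+1}t)\le e^{2i+2}(i+2)\varphi(t)$. Hence
$$\mathbb E\,\varphi(e^{i+1}V_i)\le C(i+2)e^{-2\sqrt i},$$
which is summable over $i$. $\Box$

**Lemma 6.2.** *For every $x$ and $\Lambda$, the variable $Q=J(n_o)$ satisfies $\mathbb E\,\varphi(Q/r)\le C$.*

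*Proof.* Put $\psi_o=\psi(n_o)$ and $Y=\ln_+(\psi_o/r)$. We have $\psi_o\le r+Z(n_o+1)+r/q$. So (13) with $v=r/q$ gives
$$\mathbb P\big(\psi_o>(4+t)r/q\big)\le e^{-t^2/2}.$$
Consequently, each moment of $\psi_o/r$ and of $\sqrt Y e^{4Y^2}$ is bounded in terms of $q$.

Fix $n>n_o$ and put $X=\ln_+(\rho(n)/r)$. Then
$$h_r(n)-h_{\psi_o}(n)\le2\rho(n)\Big[\sqrt X-\sqrt{(X-Y)_+}\Big].$$
If $X>4Y^2$, the bracket is at most $Y/\sqrt X\le1/2$. Otherwise $\rho(n)\le re^{4Y^2}$, and the bracket is at most $\sqrt Y$. In both cases
$$h_r(n)\le h_{\psi_o}(n)+\rho(n)+2r\sqrt Ye^{4Y^2}.$$
On the other hand, $\|x_{n_o}^\delta-x_n^\delta\|\le r+Z(n)\le r+W(r)+h_r(n)$. It follows that
$$Q\le\psi_o+r+W(r)+2r\sqrt Ye^{4Y^2},$$
and Lemma 6.1 gives the claim. $\Box$

**Theorem 6.3.** *Let the noise be stochastic, let $\Gamma$ be admissible and let $\Lambda\ge H:=\Gamma(5+2\sqrt{\ln\Gamma})$. Then*
$$\big(\mathbb E\|x_{\hat n}^\delta-x\|^2\big)^{1/2}\le\Pi\big(2\sqrt{\ln\Gamma}\big)+Cr .$$
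*In particular, for $x\in\mathcal X_w$ and $\Lambda=\infty$ the left side is at most $(2\sqrt L+C)r$ for every $\delta$, and at most $(\sqrt{3L}+C)r$ if $r\le\varepsilon^2B(n_w)$.*

*Proof.* Put $T=2\sqrt{\ln\Gamma}$, $\hat\psi=\psi(\hat n)$ and $Z_o=Z(n_o)$. By (13), $\mathbb EZ_o^4\le Cr^4$. By definition, $J(\hat n)\le Q$. We bound the error pathwise in three cases.

*Case 1: $\hat n\ge n_o$.* Here $B(\hat n)\le r$ and $\rho(\hat n)\le J(\hat n)\le Q$. Hence
$$\|x_{\hat n}^\delta-x\|\le r+W(r)+h_r(\hat n)\le r+W(r)+5Q+2Q\sqrt{\ln_+(Q/r)} .$$

*Case 2: $\hat n<n_o$ and $\hat\psi\le r/H$.* Since $\rho(\hat n+1)\le r$, we have $h_{r/\Gamma}(\hat n+1)\le(5+T)\rho(\hat n+1)$. Therefore
$$D(\hat n)\le\|x_{\hat n}^\delta-x_{\hat n+1}^\delta\|+Z(\hat n+1)\le(5+T)\hat\psi+W(r/\Gamma)\le r/\Gamma+W(r/\Gamma).$$
We also have $D(\hat n)\le r+Z_o$. Inserting these two bounds into the two terms of (3) gives
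$$\|x_{\hat n}^\delta-x\|\le r+\Gamma W(r/\Gamma)+(r+Z_o)^2/r+Z_o .$$

*Case 3: $\hat n<n_o$ and $\hat\psi>r/H$.* Let $l\le n_o$ attain $\Pi(T)$. If $l\le\hat n$, the error is at most $B(l)+Z_o$.

If $l>\hat n$, then $\rho(l)\le r<H\hat\psi\le\Lambda\hat\psi$, so $l$ occurs in the supremum defining $J(\hat n)$. Since $2\sqrt{\ln H}\le T+4$, we get
$$\|x_{\hat n}^\delta-x_l^\delta\|\le Q+6\rho(l)+2s(l)\sqrt{\ln H}\le Q+10r+Ts(l).$$
Now add $\|x_l^\delta-x\|\le B(l)+Z_o$. In either situation
$$\|x_{\hat n}^\delta-x\|\le\Pi(T)+Q+10r+Z_o .$$

The number $\Pi(T)$ is deterministic. By Lemmas 6.1 and 6.2, every other term in the three bounds has $L^2$ norm at most $Cr$. Minkowski's inequality proves the main claim. The others follow from Lemmas 2.7 and 2.8(a), since $2\sqrt{\ln\Gamma_w}\le\sqrt{3L}+C$. $\Box$

For the lower bounds we use a two-point inequality of the type introduced by Lepskij [12] and by Brown and Low [6]. An *estimator* is any measurable $\mathcal X$-valued function of the data. It may depend on $A$, $\delta$ and $w$.

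**Lemma 6.4.** *For every estimator, $\mathcal E_\delta$ is lower semicontinuous. If $z'=z+au_j$ and $a\sigma_j=t\delta$ with $t>0$, then for every $p>0$*
$$\mathcal E_\delta(z')+e^{(t+p)^2/4}\,\mathcal E_\delta(z)\ge a\,\big(1-e^{-p^2/2}\big).$$

*Proof.* With respect to the law of pure noise, the data have the density
$$\exp\big(\delta^{-2}\langle y^\delta,Ax\rangle-\tfrac12\delta^{-2}\|Ax\|^2\big).$$
This is continuous in probability as a function of $x$, so Fatou's lemma gives the first claim.

Let $\zeta=\langle y^\delta-Az,v_j\rangle/\delta$ and $\Omega=\{\zeta\le t+p\}$. Then $\mathbb P_{z'}(\Omega)\ge1-e^{-p^2/2}$. On $\Omega$,
$$d\mathbb P_{z'}/d\mathbb P_z=e^{t\zeta-t^2/2}\le e^{(t+p)^2/2}.$$
By Minkowski's inequality,
$$a\,\mathbb P_{z'}(\Omega)^{1/2}\le\mathcal E_\delta(z')+\big(\mathbb E_{z'}\|\hat x-z\|^2\mathbf 1_\Omega\big)^{1/2}\le\mathcal E_\delta(z')+e^{(t+p)^2/4}\mathcal E_\delta(z).\qquad\Box$$

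Let $K_{\rm opt}(w)$ be the infimum of the oracle constants of all estimators. Clearly $K_{\rm opt}\le K_{\rm rb}$.

**Theorem 6.5.** *Let the noise be stochastic and let $w$ be close to $1$. For every Hilbert–Schmidt operator, $K_{\rm rb}(w)\le\sqrt{3L}+C$. If moreover $\sigma_{j+1}/\sigma_j\to\theta$, the following hold.*

*(a) For $\theta=0$,*
$$\sqrt{3L}-\sqrt{\ln L}-C\le K_{\rm opt}(w)\le K_{\rm rb}(w)\le\sqrt{3L}+C .$$

*(b) For $0<\theta<1$,*
$$c_AL^{1/3}\le K_{\rm opt}(w)\le K_{\rm rb}(w)\le C_AL^{1/3}.$$

*(c) For $\theta=1$, $K_{\rm rb}(w)\le C$.*

*Proof.* Fix $x\in\mathcal X_w$. For small $\delta$, the number $\Gamma_w$ is admissible and $\Lambda(\delta)$ exceeds the corresponding $H$. All upper bounds thus follow from Theorem 6.3 and Lemma 2.8.

For the lower bounds, fix an estimator and put $F_\delta=\mathcal E_\delta/r_\delta$. Let $z\in\mathcal F_w$, $t\ge1$ and $\delta_j=a_j\sigma_j/t$. Lemma 6.4 shows that $F_\delta$ is lower semicontinuous and that
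$$\max\{F_{\delta_j}(z),F_{\delta_j}(z^{(j)})\}\ge\frac{a_j\,(1-e^{-p^2/2})}{r_{\delta_j}(z^{(j)})+e^{(t+p)^2/4}\,r_{\delta_j}(z)} . \tag{14}$$

(a) Fix $\eta>0$. Separating the $j$-th term of the variance gives
$$\rho(n(\eta))^2\le\frac{a_j^2}{t^2}\Big(\min\{1,(q\eta)^{-2}\}+\sum_{i<j}\frac{\lambda_j}{\lambda_i}+(q\eta)^{-2}\sum_{i>j}\frac{\lambda_i}{\lambda_j}\Big).$$
Both sums tend to $0$ as $j\to\infty$, because $\theta=0$. We combine this with (6), taking $\eta$ arbitrarily small for $z^{(j)}$ and $\eta=\varepsilon^{-3/4}$ for $z$:
$$\limsup_j\frac{r_{\delta_j}(z^{(j)})}{a_j}\le\frac1t,\qquad\limsup_j\frac{r_{\delta_j}(z)}{a_j}\le C\varepsilon^{3/4}.$$
Choose $p=\sqrt{\ln L}$ and $t=\sqrt{3L}-p-1$. Then $e^{(t+p)^2/4}\varepsilon^{3/4}=e^{1/4-\sqrt{3L}/2}$. The lower limit of the right side of (14) is therefore at least
$$\frac{t\,(1-L^{-1/2})}{1+Cte^{-\sqrt{3L}/2}}\ge t-C .$$
This bound does not depend on $z$, so Lemma 3.2 proves (a).

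(b) By (5), $\rho(n(\eta))\le C_Aa_j/(t\sqrt\eta)$. We use (6) with $\eta=t^{-2/3}$ for $z^{(j)}$ and $\eta=1/\varepsilon$ for $z$. For large $j$ this gives
$$r_{\delta_j}(z^{(j)})\le C_Aa_jt^{-2/3},\qquad r_{\delta_j}(z)\le C_Aa_j\varepsilon^{1/2}.$$
Choose $t=p=\sqrt L/2$. Then $e^{(t+p)^2/4}\varepsilon^{1/2}=e^{-L/4}$, so the right side of (14) is at least $c_AL^{1/3}$. Lemma 3.2 proves (b). $\Box$

**Remark 6.6.** Case (a) includes the backward heat equation on an interval, where $\sigma_j=e^{-j^2}$. The proof also explains the factor $3$. Mistaking $z$ for $z^{(j)}$ multiplies the squared error by about $\varepsilon^{-3/2}$. This mistake may therefore have probability at most about $\varepsilon^{3/2}$, which requires a threshold $t$ with $t^2/2\approx\frac32L$.

Finally, fast balancing is far from the optimum in case (b).

**Theorem 6.7.** *Let the noise be stochastic, let $\sigma_{j+1}/\sigma_j\to\theta\in(0,1)$ and let $k,\tau$ be fixed. Then $K_{\rm fb}(w)\ge c_A\varepsilon^{-1/4}$ for $w$ close to $1$.*

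*Proof.* Choose $z^{(j)}$, $m$ and $\delta_j$ as in the proof of Theorem 5.2(b). By (4) and (5), inequalities (11) and (12) remain valid.

Each event $\{Z(n)\le2\rho(n)\}$, $m<n\le m+k$, has probability at least $3/4$. These events are decreasing in the independent variables $|\langle\xi,v_i\rangle|$. By Harris' inequality [9], decreasing events of independent variables are positively correlated. Their intersection thus has probability at least $(3/4)^k$.

On this intersection, (11) gives $\|x_m^\delta-x_n^\delta\|\le3\rho(n)$ for $m<n\le m+k$. Hence $n_*\le m$, and for $w$ close to $1$
$$\|x_{n_*}^\delta-z^{(j)}\|\ge B(m)-2\rho(m+1)\ge a_j/2-C_Aa_j\varepsilon^{3/4}\ge a_j/4 .$$
The claim follows from (12) and Lemmas 6.4 and 3.2. $\Box$

## 7. Conclusion

For small deterministic noise, the constant $(1-w)^{-1}$ of fast balancing can be lowered to $(1-w)^{-3/8}$. When the ratios of consecutive singular values are bounded, it can be lowered to $(1-w)^{-1/4}$. Neither exponent can be improved for fixed threshold and look-ahead.

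For Gaussian white noise, condition (1) alone removes the factor $\ln(1/\delta)$ for every Hilbert–Schmidt operator, provided that relative balancing is used. In mean square and for small noise, the remaining price is at most $(3+o(1))\ln\frac1{1-w}$. For the backward heat equation, every estimator pays this price to leading order at some fixed solution, even if it knows $w$.

We have not determined the leading constant in Theorem 6.5(b), nor the exact order for individual operators whose ratios $\sigma_{j+1}/\sigma_j$ do not converge. The numerical constants in Definition 4.2 were chosen to keep the proofs short and have not been tested in computations.

## References

[1] T. B. Armstrong, *Adaptation bounds for confidence bands under self-similarity*, Bernoulli 27 (2021); arXiv:1810.09762.

[2] F. Bauer, *Parameter choice by fast balancing*, arXiv:1008.0620 (2010).

[3] F. Bauer, *Applying Lepskij-balancing in practice*, arXiv:1008.0657 (2010).

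[4] F. Bauer and S. Kindermann, *The quasi-optimality criterion for classical inverse problems*, Inverse Problems 24 (2008), 035002.

[5] C. Borell, *The Brunn–Minkowski inequality in Gauss space*, Invent. Math. 30 (1975), 207–216.

[6] L. D. Brown and M. G. Low, *A constrained risk inequality with applications to nonparametric functional estimation*, Ann. Statist. 24 (1996), 2524–2535.

[7] A. Goldenshluger and O. Lepski, *Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality*, Ann. Statist. 39 (2011), 1608–1632.

[8] Yu. Golubev, *On universal oracle inequalities related to high-dimensional linear models*, Ann. Statist. 38 (2010), 2751–2780.

[9] T. E. Harris, *A lower bound for the critical probability in a certain percolation process*, Proc. Cambridge Philos. Soc. 56 (1960), 13–20.

[10] Q. Jin and P. Mathé, *Oracle inequality for a statistical Raus–Gfrerer type rule*, arXiv:1206.3101 (2012).

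[11] S. Kindermann and A. Neubauer, *On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization*, Inverse Probl. Imaging 2 (2008), 291–299.

[12] O. V. Lepskij, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl. 35 (1990), 454–466.

[13] H. Li and F. Werner, *Adaptive minimax optimality in statistical inverse problems via SOLIT – Sharp Optimal Lepskiĭ-Inspired Tuning*, arXiv:2304.10356 (2023).

[14] P. Mathé and S. Pereverzev, *Geometry of linear ill-posed problems in variable Hilbert scales*, Inverse Problems 19 (2003), 789–803.

[15] T. Raus and U. Hämarik, *About the balancing principle for choice of the regularization parameter*, J. Phys.: Conf. Ser. 135 (2008), 012087.

[16] V. Spokoiny and N. Willrich, *Bootstrap tuning in Gaussian ordered model selection*, Ann. Statist. 47 (2019), 1351–1380.

[17] B. Szabó, A. W. van der Vaart and J. H. van Zanten, *Frequentist coverage of adaptive nonparametric Bayesian credible sets*, Ann. Statist. 43 (2015), 1391–1428.

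[18] A. Tsybakov, *On the best rate of adaptive estimation in some inverse problems*, C. R. Acad. Sci. Paris Sér. I 330 (2000), 835–840.
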